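# THE BEST DECOMPOSABLE UPPER BOUND IN RARE-EVENT SIMULATION OF MONOTONE OUTPUTS, WITH APPLICATIONS TO VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hazard function transformation approach bounds a transformed simulation output by a sum of functions of the individual inputs, and then twists that sum exponentially. We determine what the best such sum achieves when the output is nondecreasing in $m\ge2$ independent inputs and the sum may depend on the threshold. Write the target probability as $\alpha=(1+a)e^{-a}$, and suppose $a\ge m$. In the worst case over outputs, the smallest attainable bound on the likelihood ratio is $(ea/m)^me^{-a}$, up to absolute constants. For fixed $m$, the worst-case relative second moment has order $\ln^{m-1}(1/\alpha)$, against $\ln^m(1/\alpha)$ for plain hazard rate twisting. We also find the optimal order among samplers with independent inputs for a delta-hedged quadratic loss with Laplace risk factors and nonnegative eigenvalues.

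## 1 INTRODUCTION

We study importance sampling for the small probability $\alpha$ that a function of independent inputs exceeds a threshold. Hazard rate twisting (Juneja and Shahabuddin 2002) slows down the hazard function of every input by a common factor. Huang and Shahabuddin (2003) proposed starting from the output instead. They bound its hazard function transformation by a *decomposable* variable $V$, that is, a sum of functions of single inputs, and they twist $V$ exponentially. The inputs remain independent, but their new laws are adapted to the output. This raises a question: how much does the best possible $V$ gain over twisting the inputs without looking at the output?

Logarithmic efficiency cannot separate the two methods, since plain twisting already has it in great generality (Huang and Shahabuddin 2004; Juneja, Karandikar and Shahabuddin 2007; Ben Rached et al. 2018). Later work has sought finer gains by adapting the marginals.

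- Ben Rached et al. (2014) twist only the heaviest terms of a sum.
- Botev, Ridder and Rojas-Nandayapa (2016) use the product of the marginals of the zero-variance law, and prove efficiency for several classes of i.i.d. sums.
- Beh and Morio (2026) combine learned marginals with a tree of pair copulas, and analyze product densities for Gaussian half-spaces.

In the other direction, Bassamboo, Juneja and Zeevi (2007) show that state-independent sampling fails for certain heavy-tailed random walks. Bai, Dieker and Lam (2023) show that exponential tilting can have a relative error whose polynomial degree depends on the dimension. We know of no earlier determination of the worst case, over monotone outputs, when all the marginals may be tailored to the event.

Let $t=\ln(1/\alpha)$, and let the output be nondecreasing in $m\ge2$ inputs. For $t\ge m$, plain twisting bounds the likelihood ratio by $\alpha(et/m)^m$. Our main result, Theorem 4.1, implies that the best $V$ lowers this worst-case bound by a factor of order exactly
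$$t^{\,1-m/t},$$
with constants independent of both $m$ and $t$. Thus working backward from the output is worth at most about one power of $\ln(1/\alpha)$ in the worst case, however many inputs there are.

The upper bound rests on an entropy power inequality for exponential noise. The lower bound rests on a coupling of $m$ nearly exponential variables with constant sum, whose complexity does not grow with $m$.

For fixed $m$, we show that exactly one power of $t$ is also saved in the worst-case second moment. Letting each input depend on $d\le m-2$ others saves exactly $d$ further powers.

Finally, we return to the value-at-risk problem of Huang and Shahabuddin (2003), with fixed nonnegative eigenvalues and loss threshold $y$. Their sampler has relative second moment at least of order $y^{3/4}$. The optimal order with independent inputs is $y^{1/4}$ if the largest eigenvalue is simple, and $y^{1/2}$ otherwise.

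## 2 A GENERAL PROBLEM

Let $X_1,\dots,X_m$ be independent, with densities that are positive on $(0,\infty)$ and with hazard functions $\Lambda_i(x)=-\ln P(X_i>x)$. Let $Y=h(X)$, where $h$ is Borel and nondecreasing in each argument. We wish to estimate $\alpha=P(Y>y)=e^{-t}$.

The variables $\Lambda_i(X_i)$ are independent standard exponentials, and we use them as coordinates. Their joint density on $\mathbb R_+^m$ is $\varphi(x)=e^{-|x|}$, where $|x|=\sum_i x_i$. The rare event becomes an *increasing* Borel set $A$: if $x\in A$ and $x'\ge x$ coordinatewise, then $x'\in A$. Every such set arises from some $h$. We write $P(A)=\int_A\varphi$.

For a sampling density $q$, define
$$K(A,q)=\frac1\alpha\operatorname*{ess\,sup}_A\frac{\varphi}{q},\qquad R(A,q)=\frac1{\alpha^2}\int_A\frac{\varphi^2}{q}.$$
Here $R$ is the relative second moment of the estimator, and $R\le K$. Let $K(A)$ and $R(A)$ be the infima over all product densities $q$.

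Suppose that $V=\sum_iv_i(x_i)$ satisfies $V\ge v$ almost everywhere on $A$, and let $M_V$ be its moment generating function. Twisting $V$ by $\theta>0$ gives a product density whose likelihood ratio is at most $M_V(\theta)e^{-\theta v}$ on $A$. Conversely, every product density arises in this way, with $\theta=1$ and $v_i(x)=x+\ln q_i(x)$, where the value $-\infty$ is allowed. Hence
$$\alpha K(A)=\inf_{V,\theta,v}M_V(\theta)e^{-\theta v}.\tag{1}$$
The expression on the right, squared, is the second-moment bound of Huang and Shahabuddin (2003). They minimize it over $\theta$, and we minimize it over $V$ as well. Also, $1/K(A)$ is the best acceptance probability for exact rejection sampling of the inputs given $A$, using a product proposal.

It matters that $V$ may depend on $y$. For $Y=\min_iX_i$ with i.i.d. inputs, the transformed output is $m\min_ix_i$. A decomposable $V$ that dominates it everywhere has $\sum_iv_i(s)\ge ms$ for all $s$. Hölder's inequality then gives $M_V(\theta)\ge(1-\theta)^{-m}$, which is no better than plain twisting.

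Throughout, $\asymp$ denotes equality up to positive constant factors.

## 3 PRELIMINARIES

### 3.1 Importance Sampling and Entropy

We write $H$ for differential or discrete entropy, as appropriate, and $I(\cdot\,;\cdot)$ for mutual information. Their standard properties may be found in Cover and Thomas (2006). For a nonnegative random variable $S$, put
$$N(S)=e^{H(S)-1}.$$
The exponential law maximizes entropy for a given mean, so $N(S)\le ES$. We call $S$ *regular* if it is nonnegative and has a bounded density and a finite mean. Its entropy is then finite. The letter $\xi$ denotes a standard exponential, or a vector of independent ones, independent of everything else.

**Lemma 3.1** *Let $T\in A$ be a random vector with regular coordinates and a joint density $\rho$ of finite entropy. Then*
$$\ln P(A)\ge H(T)-E|T|,\tag{2}$$
$$\ln(\alpha K(A,q))\ge -E|T|-E\ln q(T),\tag{3}$$
$$\ln(\alpha^2R(A,q))\ge H(T)-2E|T|-E\ln q(T).\tag{4}$$
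*If $q$ is a product density, then $-E\ln q(T)\ge\sum_iH(T_i)$.*

**Proof.** We have $\int_Ag\ge E[g(T)/\rho(T)]$ for every $g\ge0$. Jensen's inequality with $g=\varphi$ and $g=\varphi^2/q$ gives (2) and (4). Inequality (3) bounds a supremum below by an average. The last assertion is Gibbs' inequality in each coordinate. ■

### 3.2 Plain Hazard Rate Twisting

Plain twisting takes $V=|x|$, so that the coordinates become exponential with rate $1-\theta$. If $x\in A$, then $A$ contains the orthant $\{x':x'\ge x\}$, which has probability $e^{-|x|}$. Hence $V\ge t$ on $A$. For $t\ge m$, the choice $\theta=1-m/t$ gives
$$K(A,q)\le(1-\theta)^{-m}e^{(1-\theta)t}=(et/m)^m.\tag{5}$$
When $A$ is an orthant, equality holds and no other $\theta$ does better.

For the second moment we use a known inequality from reliability theory (see Block and Savits 1980). Let $P_\lambda$ be the law of independent exponentials with rate $\lambda$.

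**Lemma 3.2** *If $A$ is increasing and $\lambda\ge1$, then $P_\lambda(A)\le P(A)^\lambda$.*

**Proof.** For nondecreasing $g\ge0$ on $\mathbb R_+$,
$$\Big(\int g^\lambda\,\lambda e^{-\lambda x}dx\Big)^{1/\lambda}\le\int g\,e^{-x}dx.$$
Indeed, equality holds for indicators of half-lines. A general $g$ is a mixture of these, and Minkowski's inequality applies. Take $g(x_1)$ to be the probability of the section of $A$ at $x_1$, and use induction on $m$. ■

Consequently, the second moment under plain twisting is
$$(1-\theta^2)^{-m}P_{1+\theta}(A)\le(1-\theta^2)^{-m}P(A)^{1+\theta},\tag{6}$$
again with equality for orthants. For fixed $m$ and the best $\theta$, its worst-case relative second moment therefore has order $t^m$.

## 4 THE BEST DECOMPOSABLE UPPER BOUND

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $a\ge m$ and $\alpha=(1+a)e^{-a}$. Then*
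$$c\,\frac{(ea/m)^m}{1+a}\ \le\ \sup_AK(A)\ \le\ \frac{13}{4}\,\frac{(ea/m)^m}{1+a},$$
*where the supremum is over increasing sets of probability $\alpha$.*

To compare this with (5), suppose $t\ge m$. Since $a=t+\ln(1+a)$, we have $1+a\asymp t$ and $m\ln(a/t)=(m/t)\ln t+O(1)$. Hence
$$\sup_AK(A)\asymp(et/m)^m\,t^{-(1-m/t)},$$
with absolute constants, as stated in the Introduction.

We prove the upper bound in Sections 4.1 and 4.2, and the lower bound in Section 4.3.

### 4.1 An Entropy Power Inequality for Exponential Noise

Let $\kappa=1-e^{-1/e}=0.30779\ldots$, so that $1/\kappa<13/4$.

**Lemma 4.2** *If $S$ is regular, then $N(S+\xi)\ge1+\kappa N(S)$.*

Exponential noise is studied in Verdú (1996). The use of Jensen's inequality below is similar to that of Rao et al. (2004) for cumulative residual entropy.

**Proof.** Let $S$ have density $\rho$ and tail function $\bar F$. Put $T=S+\xi$ and $J=H(T)-1$. The density of $T$ is
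$$f(x)=e^{-x}\int_0^xe^s\rho(s)\,ds=P(S\le x<T).$$
Thus $P(T>x)=f(x)+\bar F(x)$, and $\rho=f+f'$ almost everywhere.

The hazard function transformation of $T$ has mean one. Using this, then $-\ln r\ge1-r$, and then $f+\bar F\le1$, we obtain
$$J=\int f\ln\frac{f+\bar F}{f}\ \ge\ \int\frac{f\bar F}{f+\bar F}\ \ge\ \int f\bar F>0.$$
By Jensen's inequality under $\rho$,
$$\ln J\ge E\ln f(S)+E\ln\bar F(S)+H(S).$$

Here $E\ln\bar F(S)=-1$. Also, $f$ is positive to the right of $\operatorname{ess\,inf}S$, and it tends to zero at that point and at infinity. So $f'\ln f=(f\ln f-f)'$ integrates to zero, and
$$E\ln f(S)=\int(f+f')\ln f=-H(T)=-J-1.$$
It follows that $Je^J\ge N(S)/e$.

Since $H(T)\ge H(S)$, we also have $e^J\ge N(S)$. Therefore
$$e^J-1\ \ge\ N(S)\,(1-e^{-J})\max\Big(1,\frac1{eJ}\Big)\ \ge\ \kappa N(S).$$
The last step holds because the coefficient of $N(S)$ decreases for $J\le1/e$ and increases for $J\ge1/e$. ■

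The next lemma allows arbitrary dependence among the coordinates of $S$, which need not have a joint density.

**Lemma 4.3** *If $S=(S_1,\dots,S_m)$ has regular coordinates, then*
$$e^{H(S+\xi)-m}\ge1+\kappa\sum_iN(S_i).\tag{7}$$
*If moreover $S$ takes values in an increasing set $A$, then*
$$P(A)\ge e^{-E|S|}\Big(1+\kappa\sum_iN(S_i)\Big).\tag{8}$$

**Proof.** Let $T=S+\xi$, and write $T_{<k}=(T_1,\dots,T_{k-1})$. Put $I_0=0$ and
$$I_k=I(S;T_1,\dots,T_k)=H(T_1,\dots,T_k)-k.$$

The conditional density of $T_{<k}$ given $S$ is at most one. By Bayes' formula, the conditional law of $S_k$ given $T_{<k}$ is therefore almost surely regular. Apply Lemma 4.2 to this conditional law, and average using the convexity of $s\mapsto\ln(1+\kappa e^{s-1})$. This gives
$$I_k-I_{k-1}=H(T_k\mid T_{<k})-1\ \ge\ \ln\big(1+\kappa e^{H(S_k\mid T_{<k})-1}\big).$$

Now $H(S_k\mid T_{<k})=H(S_k)-I(S_k;T_{<k})\ge H(S_k)-I_{k-1}$. Hence
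$$e^{I_k}\ge e^{I_{k-1}}+\kappa N(S_k),$$
and summing over $k$ gives (7). If $S\in A$, then $T\in A$, and (8) follows from (2). ■

### 4.2 Choosing the Upper Bound

We choose a distribution on the event that maximizes the sum of its marginal entropies, and we sample from the product of its marginals. This is the usual duality between products of integrals and sums of entropies (see Carlen and Cordero-Erausquin 2009).

**Proof.** (of the upper bound in Theorem 4.1) Divide $\mathbb R_+$ into $n$ consecutive intervals, each of exponential probability $1/n$. This divides $\mathbb R_+^m$ into cells indexed by $j\in\{1,\dots,n\}^m$. Let $A_n$ be the union of the cells that meet $A$. It is an increasing set.

The cells fall into at most $mn^{m-1}$ chains in the direction $(1,\dots,1)$. In each chain, at most one cell meets both $A$ and its complement. Hence $P(A_n)\le\alpha+m/n$.

Among probability distributions on the cells of $A_n$, let $\pi$ maximize $\sum_iH(\pi_i)$, where the $\pi_i$ are its marginals. Moving a small mass to any cell $j$ of $A_n$ cannot increase this sum, so
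$$-\sum_i\ln\pi_i(j_i)\le\sum_iH(\pi_i).\tag{9}$$
In particular, every $\pi_i(j_i)$ here is positive.

Draw a cell from $\pi$, and then draw $S$ from $\varphi$ conditioned on that cell. On the $l$th interval, $S_i$ has density $q_i(x)=n\pi_i(l)e^{-x}$. So $S_i$ is regular, and $H(S_i)-ES_i=H(\pi_i)-\ln n$.

Put $z=\sum_iN(S_i)$. Apply (9) to the product density $\prod_iq_i$, and then use the arithmetic-geometric mean inequality:
$$\alpha K(A)\le\exp\Big(\sum_iH(S_i)-E|S|\Big)\le(ez/m)^me^{-E|S|}.$$

If $z\ge a$, we use $E|S|\ge z$. The function $z^me^{-z}$ decreases on $[m,\infty)$, so the right side is at most $(ea/m)^me^{-a}$.

If $z<a$, we apply (8) to $A_n$. The function $z^m/(1+\kappa z)$ increases, so the right side is at most
$$P(A_n)\frac{(ez/m)^m}{1+\kappa z}\le\Big(\alpha+\frac mn\Big)\frac{(ea/m)^m}{\kappa(1+a)}.$$
Letting $n\to\infty$ finishes the proof. ■

### 4.3 The Worst Output

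A simple example explains the parameter $a$. Let $m=2n$, let the inputs be standard exponentials, and take
$$Y=\min(X_1,\dots,X_n)+\min(X_{n+1},\dots,X_{2n}).$$
The event $\{nY\ge a\}$ has probability $(1+a)e^{-a}$. It consists of the points lying above the segment
$$(a/n)(u,\dots,u,1-u,\dots,1-u),\qquad 0\le u\le1.$$
A uniform point of this segment has uniform marginals. The argument at the end of this subsection then gives $K(A)\ge(2a/m)^m/(1+a)$.

This falls short of Theorem 4.1 by a factor $(2/e)^m$. To recover that factor we need nearly exponential marginals, while using only a bounded amount of randomness to select the segment.

**Lemma 4.4** *Let $\{s+uv:0\le u\le1\}\subset\mathbb R_+^m$, where $\sum_iv_i=0$, and put $L=\sum_i\max(-v_i,0)$. The set of points lying above some point of this segment has probability at most $(1+L)e^{-|s|}$.*

**Proof.** Cut the segment into $n$ equal pieces. Cover the points above each piece by the orthant whose corner is the coordinatewise minimum of that piece. Each orthant has probability $e^{-|s|+L/n}$, and consecutive orthants intersect in probability $e^{-|s|}$. Their union therefore has probability at most
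$$e^{-|s|+L/n}\big(1+(n-1)(1-e^{-L/n})\big)\le e^{-|s|+L/n}(1+L).$$
Let $n\to\infty$. ■

**Lemma 4.5** *There is an absolute constant $C_0$ such that the following holds for all $m\ge2$ and $a>0$. There exist an increasing set $A$ with $P(A)=(1+a)e^{-a}$, and a random vector $S\in A$ with regular coordinates, such that*
$$E|S|\le a+C_0,\qquad\sum_iH(S_i)\ge m\ln(ea/m)-C_0.$$

Couplings with constant sum are studied by Wang and Wang (2011). Our construction uses the dyadic decomposition of a density into uniforms, as in Li and El Gamal (2016). It also uses the two-point decomposition of a distribution that is familiar from the Skorokhod embedding.

**Proof.** *Step 1: dyadic intervals.* For $k\ge0$, call $[l2^{-k},(l+1)2^{-k})$, $l=0,1,\dots$, the intervals of level $k$. Write $c(J)$ for the midpoint of such an interval $J$, and $\ell(J)$ for its length. No midpoint equals one.

Let $g_k(x)$ be the infimum of $e^{-s}$ over the level-$k$ interval containing $x$, and let $g_{-1}=0$. Then $g_k\uparrow e^{-x}$. Moreover, $g_k-g_{k-1}$ is constant on each level-$k$ interval and is at most $2^{-k}e^{-x}$. For $J$ of level $k$, set
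$$\mu(J)=\int_J(g_k-g_{k-1})\le4^{-k}e^{-c(J)}.$$
A uniform point of an interval drawn from $\mu$ is a standard exponential. In particular, $\sum_J\mu(J)c(J)=1$.

*Step 2: a label of finite entropy.* Put
$$\gamma=\sum_{c(J)>1}\mu(J)(c(J)-1)=\sum_{c(J)<1}\mu(J)(1-c(J)).$$
Draw a pair $(J^-,J^+)$, with midpoints $c^-<1<c^+$ and levels $k^-,k^+$, with probability
$$(c^+-c^-)\mu(J^-)\mu(J^+)/\gamma.$$
These probabilities sum to one. Let $p=(1-c^-)/(c^+-c^-)$. If we select $J^+$ with probability $p$ and $J^-$ otherwise, then summing over the other member of the pair shows that the selected interval has law $\mu$.

The number $D=2^{k^-+k^++1}(c^+-c^-)$ is a positive integer, and $Dp$ is an integer. Draw $\eta$ uniformly from $\{0,1/D,\dots,(D-1)/D\}$. Define the label $\omega=(J^-,J^+,\eta)$, let $w(\omega)$ be its probability, and put $r=\lceil2c^+\rceil$. The law of $\omega$ depends on neither $m$ nor $a$.

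The bound on $\mu$ gives
$$P(k^-=k,\ k^+=k',\ \lceil c^+\rceil=l)\le C\,l\,e^{-l}\,2^{-k-k'}.$$
Given these three values, $\omega$ has at most $2^{2k+2k'+1}l$ possible values. Hence $H(\omega)$ and $Er$ are finite absolute constants.

*Step 3: balancing the midpoints.* Write $m=2n+j$, with $n\ge0$ and $j\in\{2,3\}$. For $1\le i\le n$, set
$$J_i=J^+\quad\text{if }\lfloor ip+\eta\rfloor>\lfloor(i-1)p+\eta\rfloor,\qquad J_i=J^-\quad\text{otherwise}.$$
Given $(J^-,J^+)$, the first case has probability $p$. So each $J_i$ has law $\mu$.

Among any $l$ consecutive indices, the number that receive $J^+$ differs from $lp$ by less than one. The sum of $c(J_i)-1$ over these indices therefore has absolute value less than $c^+-c^-\le r/2$.

Now replace $J_i$ by $[0,1)$ for all $i\le\min(r,n)$. After this replacement,
$$\Delta:=2\sum_{i=1}^n(1-c(J_i))\in[0,2r].$$
Indeed, if $r\le n$, the replaced indices contribute $r$ and the others contribute less than $r$ in absolute value. If $r>n$, then $\Delta=n$.

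*Step 4: the vector.* Let $U$ be uniform on $[0,1]$ and independent of $\omega$. For $i\le n$, define
$$S^0_{2i-1}=c(J_i)+\ell(J_i)(U-\tfrac12),\qquad S^0_{2i}=c(J_i)-\ell(J_i)(U-\tfrac12).$$
Let the next $j-1$ coordinates equal $1-U$, and let $S^0_m=1+(j-1)U+\Delta$. Then $|S^0|=m$. With $e_m$ the last unit vector, set
$$S=\frac am\,S^0+e_m\ln\frac1{w(\omega)}.$$
Thus $E|S|=a+H(\omega)$.

For fixed $\omega$, the vector $S$ runs over a segment as in Lemma 4.4, with $|s|=a+\ln(1/w(\omega))$ and $L\le(a/m)(n+j-1)\le a$. The set $A_0$ of points lying above at least one of these segments therefore satisfies
$$P(A_0)\le\sum_\omega w(\omega)(1+a)e^{-a}=(1+a)e^{-a}.$$
Take $A=A_0\cup\{x_1>b\}$, with $b\in[0,\infty]$ chosen by continuity so that equality holds.

*Step 5: the entropies.* Put $\varepsilon_i=P(r\ge i)$. Each coordinate $S_l^0$ of the $i$th pair has density at most
$$e^{-x}+\varepsilon_i1_{[0,1]}(x)\le(1+e\varepsilon_i)e^{-x}.$$
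Hence $H(S_l^0)\ge ES_l^0-e\varepsilon_i$. Summing over the pairs gives
$$\sum_{l\le2n}H(S^0_l)\ge2n-E\Delta-2e\,Er\ge m-3-8Er.$$
Given $\omega$, each of the last $j$ coordinates of $S$ is uniform on an interval of length at least $a/m$. So each has entropy at least $\ln(a/m)$.

All the coordinates are regular, and the lemma holds with $C_0=\max(H(\omega),\,3+8Er)$. ■

**Proof.** (of the lower bound in Theorem 4.1) Take $A$ and $S$ from Lemma 4.5, and apply (3) to $T=S+\varepsilon\xi\in A$. Since $H(T_i)\ge H(S_i)$, letting $\varepsilon\to0$ gives
$$\alpha K(A)\ge\exp\Big(\sum_iH(S_i)-E|S|\Big)\ge e^{-2C_0}(ea/m)^me^{-a}.\qquad■$$

### 4.4 The Second Moment and Dependent Sampling

A bound on the likelihood ratio could in principle be too pessimistic about the variance. The next theorem shows that the power of $t$ is the same for both.

**Theorem 4.6** *There is an absolute constant $c>0$ such that, for $m\ge2$ and $t\ge m^2$,*
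$$\frac cm\Big(\frac{et}{2m}\Big)^{m-1}\le\sup_AR(A)\le2e\Big(\frac{et}{2m}\Big)^{m-1},$$
*where the supremum is over increasing sets of probability $e^{-t}$.*

One may also ask what limited dependence buys. Let $R_d(A)$ be the infimum of $R(A,q)$ over densities of the form
$$q(x)=\prod_iq_i(x_i\mid x_{D_i}).$$
Here the inputs are generated in a nonrandom order, and $D_i$ is a nonrandom set of at most $d$ inputs generated before input $i$. The order, the sets and the conditional densities may all be chosen to suit $A$. Product densities correspond to $d=0$, and trees of pair copulas to $d=1$.

**Theorem 4.7** *Fix $m\ge2$ and $0\le d\le m-2$. As $t\to\infty$, the supremum of $R_d(A)$ over increasing sets of probability $e^{-t}$ is $\asymp t^{m-1-d}$, with constants depending on $m$.*

**Proof.** (of the upper bounds in both theorems) Let $n=m-d-1$. Write $x'$ for the first $d+1$ coordinates, and $G(x')$ for the probability of the section of $A$ at $x'$. Draw $x'$ from its conditional law given $A$, which has density $e^{-|x'|}G(x')/\alpha$. Draw the other $n$ coordinates independently by plain twisting. No input then depends on more than $d$ others.

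By (6) applied to the sections, and then Jensen's inequality, the second moment is at most
$$\alpha(1-\theta^2)^{-n}\int G(x')^\theta e^{-|x'|}dx'\le\alpha^{1+\theta}(1-\theta^2)^{-n}.$$
For $t\ge m^2$, the choice $\theta=1-n/t$ gives
$$R_d(A)\le\Big(\frac{et}{2n}\Big)^n\Big(1-\frac n{2t}\Big)^{-n}\le2\Big(\frac{et}{2n}\Big)^n.$$
For $d=0$, we finish with $(m/(m-1))^{m-1}\le e$. ■

**Proof.** (of the lower bound in Theorem 4.6) Define $a$ by $(1+a)e^{-a}=e^{-t}$, so that $a\ge t$. Take $A$ and $S$ from Lemma 4.5. The arithmetic-geometric mean inequality gives $\sum_iN(S_i)\ge ae^{-C_0}$.

Let $T=S+\xi/2$. Applying (7) to $2S$, we find
$$H(T)\ge m-m\ln2+\ln(1+a)-C_1,$$
where $C_1$ is absolute. Also $H(T_i)\ge H(S_i)$ and $E|T|\le a+C_0+m/2$. By (4),
$$\ln(\alpha^2R(A))\ge m\ln\frac{ea}{2m}+\ln(1+a)-2a-C_1-3C_0.$$
Dividing by $\alpha^2=(1+a)^2e^{-2a}$ shows that $R(A)$ is at least an absolute constant times $(ea/2m)^m/(1+a)$. Since $a\ge t$, the claim follows. ■

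**Proof.** (of the lower bound in Theorem 4.7) Constants in this proof may depend on $m$. Let $M$ be the $m\times(d+1)$ matrix with rows
$$(-1)^i\binom{m-1}{i}(1,i,\dots,i^d),\qquad i=0,\dots,m-1.$$
Any $d+1$ rows are linearly independent, by the Vandermonde determinant. Each column sums to zero, because the $(m-1)$th difference of a polynomial of degree at most $m-2$ vanishes.

Let $U$ be uniform on a fixed cube about the origin in $\mathbb R^{d+1}$, small enough that every entry of $MU$ lies in $[-1/m,1/m]$. For large $b$, put
$$S=b\big((1/m,\dots,1/m)+MU\big).$$
Then $S\ge0$ and $|S|=b$. The support of $S$ can be cut into $O(b^{d+1})$ pieces of diameter at most one. The points lying above it thus have probability at most $C_2b^{d+1}e^{-b}$. Choose $b\sim t$ so that this expression equals $\alpha$, and enlarge the set as in Step 4 above to an increasing set $A$ of probability $\alpha$.

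Let $T=S+\xi$. Any $d+1$ coordinates of $S$ are uniform on a nondegenerate parallelepiped of scale $b$. Therefore
$$H(T)\ge H(S_1,\dots,S_{d+1})+(m-d-1)\ge(d+1)\ln b-O(1).$$
For the same reason, whenever $D_i$ has at most $d$ elements and $i\notin D_i$,
$$H(T_i\mid T_{D_i})\ge H(S_i\mid S_{D_i})\ge\ln b-O(1).$$

By Gibbs' inequality, every admissible $q$ has $-E\ln q(T)\ge m\ln b-O(1)$. Now (4) gives $\alpha^2R_d(A)\ge cb^{m+d+1}e^{-2b}$. Dividing by $\alpha^2=C_2^2b^{2d+2}e^{-2b}$ proves the result. ■

## 5 APPLICATIONS TO VALUE-AT-RISK

### 5.1 The Delta-Hedged Quadratic Loss

Suppose that the changes in the risk factors are multivariate Laplace. After diagonalization, the random part of the quadratic approximation to a delta-hedged loss is
$$Q=B\sum_{i=1}^m\lambda_iZ_i^2,$$
where $B$ is a standard exponential and the $Z_i$ are standard normals, all independent (Huang and Shahabuddin 2003). We fix $\lambda_1\ge\dots\ge\lambda_m\ge0$ with $\lambda_1>0$, and let $k$ be the multiplicity of $\lambda_1$. Put
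$$r_i=\lambda_i/\lambda_1,\qquad W=\tfrac12\sum_ir_iZ_i^2,\qquad u=\sqrt{2y/\lambda_1}.$$
The rare event is $A=\{Q>y\}=\{4BW>u^2\}$. Huang and Shahabuddin twist $V=B+W$.

We define $K$ and $R$ as in Section 2, with $\varphi$ replaced by the density $f$ of $(B,Z_1,\dots,Z_m)$. The infima are taken over samplers that keep these $m+1$ variables independent.

### 5.2 The Optimal Order

**Theorem 5.1** *As $y\to\infty$, with constants depending on $m$ and the $\lambda_i$, we have $\alpha\asymp u^{(k-1)/2}e^{-u}$ and*
$$R(A)\asymp K(A)\asymp\begin{cases}y^{1/4},&k=1,\\ y^{1/2},&k\ge2.\end{cases}$$
*Twisting $B+W$ by any $\theta\in[0,1)$ gives a relative second moment of at least $cy^{3/4}$.*

The prefactor of $\alpha$ differs from the one printed in Theorem 5.1 of Huang and Shahabuddin (2003). For $m=1$, the Laplace distribution gives $\alpha=e^{-u}$ exactly. Their logarithmic asymptotics are unaffected.

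**Proof.** *The probability.* Write $W=G+W'$, where $G=\frac12\sum_{i\le k}Z_i^2$ is gamma with shape $k/2$. Fix $\gamma>1$ such that $Ee^{\gamma W'}<\infty$. Conditioning on $W'$ gives
$$P(W>w)\le C(1+w)^{k/2-1}e^{-w}.$$
For any fixed real $\beta$, Laplace's method at $b=u/2$ gives
$$\int_0^\infty\Big(1+\frac{u^2}{4b}\Big)^\beta e^{-b-u^2/(4b)}\,db\asymp u^{\beta+1/2}e^{-u}.\tag{10}$$
Conditioning on $B$ now shows that $\alpha\le Cu^{(k-1)/2}e^{-u}$.

Let $\Gamma$ be the set on which
$$\sqrt u\le\sqrt{2G}\le\sqrt u+1,\qquad0<B-\frac{u^2}{4G}<1,\qquad0\le Z_i\le1\ \ (i>k).$$
It is contained in $A$ and has volume $\asymp u^{(k-1)/2}$. On $\Gamma$ we have
$$G+\frac{u^2}{4G}-u=\frac{(G-u/2)^2}{G}=O(1).$$
Hence $B+W=u+O(1)$ and $f\asymp e^{-u}$ there. This gives $\alpha\asymp P(\Gamma)\asymp u^{(k-1)/2}e^{-u}$.

*Lower bounds.* Apply (4) to a uniform point $T$ of $\Gamma$, with $-|T|$ replaced by $\ln f(T)$. The proof of (4) is unchanged. Under this uniform law:

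- The radius $\sqrt{2G}$ has a bounded density, and $u^2/(4G)$ changes with the radius at a rate $\asymp\sqrt u$. So $H(B)\ge\frac12\ln u-O(1)$.
- If $k\ge2$, conditioning on the radius gives $H(Z_i)\ge\frac12\ln u-O(1)$ for each $i\le k$.
- All remaining marginal entropies are bounded.

It follows that $\alpha^2R(A)\ge cu^{1/2}e^{-2u}$ if $k=1$, and $\alpha^2R(A)\ge cu^ke^{-2u}$ if $k\ge2$. Thus $R(A)\ge c\sqrt u$ and $R(A)\ge cu$, respectively.

Twisting $V=B+W$ gives the second moment
$$M_V(\theta)E[e^{-\theta V};A]\ge c(1-\theta)^{-1-k/2}e^{-\theta u}P(\Gamma)\ge c'u^{1+k/2}e^{-u}\alpha,$$
where the last step minimizes over $\theta$. Its relative second moment is therefore at least $cu^{3/2}$.

*Upper bound for every $k$.* The decomposable variable
$$V_1=W-\frac{u^2}{4B}$$
is positive on $A$. This is the analogue of the transformation that Glasserman, Heidelberger and Shahabuddin (2002) use for the multivariate $t$ distribution. Take $\theta=1-1/u$. By (10), with $\beta=0$ and $u\sqrt\theta$ in place of $u$,
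$$M_{V_1}(\theta)\le Cu^{k/2}\,u^{1/2}e^{-u}.$$
Now (1) gives $K(A)\le Cu$.

*Upper bound for $k=1$.* Let $s=\sqrt{2u}$. On $A$ we have $\sqrt B+\sqrt W\ge2(BW)^{1/4}>s$. Put $g_0=s^2/(4\gamma^2)$ and
$$\psi(g)=\sup_{w\ge0}\big(s\sqrt{g+w}-\gamma w\big)=\begin{cases}s\sqrt g,&g\ge g_0,\\ s^2/(4\gamma)+\gamma g,&g<g_0.\end{cases}$$
Then
$$V_2=s\sqrt B+\psi(Z_1^2/2)+\gamma W'$$
is decomposable, and $V_2\ge s^2$ on $A$.

Completing squares gives $Ee^{s\sqrt B}\le Cse^{s^2/4}$ and $Ee^{s\sqrt G}\le2e^{s^2/4}$. Moreover, since $(2\gamma-1)/\gamma^2<1$,
$$E[e^{\psi(G)};G<g_0]\le Cs\exp\Big(\frac{s^2}4\cdot\frac{2\gamma-1}{\gamma^2}\Big)=o(e^{s^2/4}).$$
Hence $M_{V_2}(1)e^{-s^2}\le C\sqrt u\,e^{-u}$, and (1) gives $K(A)\le C\sqrt u$.

Since $R\le K$ and $u\asymp\sqrt y$, the theorem follows. ■

### 5.3 The Importance Sampling Algorithm

Twisting $V_1$ requires only a small change to the algorithm of Huang and Shahabuddin (2003). For $u>1$, set $\theta=1-1/u$ and proceed as follows.

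1. Draw $B$ from the generalized inverse Gaussian density proportional to $\exp(-b-\theta u^2/(4b))$.
2. Independently, draw each $Z_i$ from the normal law with mean zero and variance $1/(1-\theta r_i)$.
3. Return $1\{Q>y\}\,M_{V_1}(\theta)e^{-\theta V_1}$.

The relative second moment is $O(y^{1/2})$, which is optimal among independent samplers when $k\ge2$. When $k=1$, twisting $V_2$ by one attains the optimal order. Both samplers remain unbiased if the indicator is replaced by that of the actual portfolio loss, but our variance bounds concern $Q$ only.

## 6 CONCLUDING REMARKS

Table 1 collects the orders proved above.

**Table 1: Orders of the Relative Second Moment**

| Problem | Earlier method | Best independent inputs |
|---|---|---|
| Increasing events, fixed $m$, worst case | $t^m$ (plain twisting) | $t^{m-1}$ |
| Laplace quadratic, $k=1$ | at least $y^{3/4}$ | $y^{1/4}$ |
| Laplace quadratic, $k\ge2$ | at least $y^{3/4}$ | $y^{1/2}$ |

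The results of Section 4 are worst-case statements, and the extremal event depends on $\alpha$. Particular outputs may allow much larger gains. The upper bounds show that good samplers exist, but they do not bound the cost of computing them. The lower-bound constant in Theorem 4.1 is very small, and we have not tried to optimize it.

Theorem 4.1 is sharp in both $m$ and $\alpha$ up to absolute constants. Theorem 4.6 is sharp in $\alpha$ but leaves a factor of order $m$, which we have not been able to remove.
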